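\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sharp error conditions for rates of $T$-asymptotic regularity\\ of inexact Mann and Halpern iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how fast the errors in an inexact fixed point iteration must decay if the iterates are to have a prescribed rate of $T$-asymptotic regularity for all nonexpansive mappings $T$ with fixed points, on all normed spaces. Let $(\eta_n)$ be nonincreasing bounds on the errors in evaluating $T$. We prove that some Mann iteration, with arbitrary convex weights, has a linear rate if and only if $\eta_n=O(1/(n\ln^2 n))$. Negative weights do not relax this condition, provided that the iteration is stable under single errors. More generally, under monotonicity assumptions on $G_n$, $G_n/n$ and $G_n\eta_n$, some Mann iteration has residuals $O(1/G_n)$ if and only if
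\[
\eta_n=O\left(\frac{\ln(en/G_n)}{G_n\ln(eG_n)\ln(en)}\right).
\]
These rates are attained by an explicit Halpern-type iteration which combines $O(\ln n)$ Krasnoselskii--Mann averages.
\end{abstract}

\section{Introduction}

Suppose that a nonexpansive self-mapping $T$ of a normed space $X$ has a fixed point and can be evaluated only approximately. Starting from $u\in X$, consider the inexact form of Mann's general iteration \cite{Man53}:
\begin{equation}\label{iter}
y_0=u,\qquad x_n=\sum_{j=0}^{n-1}\pi_{nj}y_j,\qquad y_n=Tx_n+r_n\qquad(n\ge1).
\end{equation}
Here $(r_n)\subseteq X$ are the errors, and $\pi=(\pi_{nj})$ is an \emph{array}, that is, a family of real numbers with $\sum_j\pi_{nj}=1$ for all $n\ge 1$. We call $\pi$ a \emph{Mann array} if its entries are nonnegative. Mann arrays give the Krasnoselskii--Mann and Halpern iterations, as well as the iteration
\[
x_{n+1}=\delta_nu+\alpha_nx_n+\beta_n(Tx_n+r_n),\qquad \alpha_n+\beta_n+\delta_n=1,
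\]
of Kanzow and Shehu \cite{KanShe17}, started at its anchor $u$.

The sequence $(x_n)$ is $T$-asymptotically regular when the residuals $\norm{x_n-Tx_n}$ tend to $0$, and asymptotically regular when $\norm{x_{n+1}-x_n}$ does. The corresponding rate is called \emph{linear} when the decay is $O(1/n)$. For exact evaluations, Halpern's iteration has linear rates \cite{SabSht17}, and this order is optimal \cite{ConCom23}.

Several papers give conditions on the errors under which a particular iteration keeps its rate. Bravo, Cominetti and Pavez-Sign\'e \cite{BraComPav19} treat the Krasnoselskii--Mann iteration in Banach spaces. Dumitru and Leu\c stean \cite{DumLeu26} compute rates for a viscosity version of the Kanzow--Shehu iteration with summable errors, and obtain linear rates for errors of order $1/n^2$. Yang et al.\ \cite{Yan26} show, in Euclidean spaces, that Halpern's iteration with the classical parameters keeps its linear rate for all errors with $\norm{r_n}\le\eta_n$ exactly when $\sum n\eta_n<\infty$.

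We ask which conditions on the errors are needed when the iteration itself may be chosen freely. Theorem \ref{thm-linear} answers this for linear rates. For nonincreasing error bounds $(\eta_n)$, a Mann array with a linear rate of $T$-asymptotic regularity in all normed spaces exists if and only if
\begin{equation}\label{threshold}
\eta_n=O\left(\frac1{n\ln^2n}\right).
\end{equation}
Thus the order $1/n^2$ can be relaxed by almost a factor of $n$, and summability of $(\eta_n)$ is necessary but not sufficient. Condition \eqref{threshold} remains necessary for real weights, as used in inertial methods, provided that single errors are amplified by a bounded factor. Necessity is witnessed by one linear isometry of $\ell^1$ and one sequence of errors, so it also covers adaptively chosen weights.

Theorem \ref{thm-general} gives, for Mann arrays and under monotonicity assumptions, the necessary and sufficient condition for slower rates. Errors of order $n^{-\lambda}$, where $0<\lambda<1$, lead to optimal residuals of order $n^{-\lambda}\ln n$. Errors of order $1/n$ lead to $\ln^2n/(n\ln\ln n)$. All optimality statements refer to the worst case over normed spaces; we make no such claim for Hilbert spaces.

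The closest earlier result is due to Lee \cite{Lee26a}; see also \cite[Section 2.1]{Lee26b}. For a number $n$ of steps fixed in advance and errors bounded by $\eta$, the \emph{last} point of his dual Halpern iteration has residual $O(1/n+\eta\ln n)$. A rate of $T$-asymptotic regularity, in contrast, controls every point at which $T$ is evaluated. Our results show that, for linear rates, this requirement costs exactly one more logarithm.

The upper bounds use an identity for Krasnoselskii--Mann averages from \cite{ComSotVai14}. Our weights have power tails, whose smoothing effect is known for linear operators \cite{Dun11}. The shift on $\ell^1$ is a standard test case \cite{ComSotVai14,ConCom23}, and the transport metrics of Section \ref{sec-transport} come from \cite{BraCom18,BraChaCom22}, with errors entering as in \cite{BraComPav19}. The main work lies in estimating these examples from below for arbitrary weights. We have not optimized the numerical constants.

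\medskip
\noindent\textbf{Notation:} $\N=\{0,1,\dots\}$. We write $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$. For real numbers $1\le m\le n$, put
\[
N(m,n)=\frac{\ln(em)\ln(en)}{\ln(en/m)}.
\]

\section{Quantitative notions and lemmas}

Throughout, $(\eta_n)_{n\ge1}$ is a nonincreasing sequence in $(0,1]$. For an array $\pi$, let $W_n(\pi)$ be the supremum of $\norm{x_n-Tx_n}$ over all normed spaces $X$, all nonexpansive $T:X\to X$, all $u$ within distance $1$ of a fixed point of $T$, and all errors with $\norm{r_k}\le\eta_k$ for every $k$. A sequence $(G_n)_{n\ge1}$ is \emph{admissible} if $G_1=1$, $(G_n)$ is nondecreasing and unbounded, and $(G_n/n)$ is nonincreasing.

Let $P$ be the strictly lower triangular matrix indexed by $\N$ with $P_{ij}=\pi_{ij}$ for $j<i$. We denote the entries of $P^s$ by $P^s_{ij}$ and its rows by $P^s_i$, and we put
\[
V_{ij}=\sum_{s\ge0}\bigl|P^{s+1}_{ij}-P^s_{ij}\bigr|\qquad(j<i).
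\]
The array is \emph{stable} if $\Gamma:=\sup_{i,j}\sum_{s}|P^s_{ij}|<\infty$. For a Mann array, $P$ is the transition matrix of a Markov chain which decreases strictly and is killed after reaching $0$. In this case $\sum_sP^s_{ij}$ is the probability of visiting $j$ from $i$, so every Mann array is stable.

\begin{lemma}\label{lem-gaps}
Let $n,L,q\ge1$ and $0\le\tau_1<\dots<\tau_\nu\le2n$ be integers, with $2^{L-1}\le n$, and let $b\in(0,1]$. Put $\tau_{\nu+1}=\infty$, $D_l=\tau_{l+1}-\tau_l$, $\mathcal T=\{1,2,4,\dots,2^{L-1}\}$ and
\[
Q_k(t)=\sum_{l:\ \tau_k\le\tau_l<\tau_k+t}\min\left\{1,\Bigl(\frac{D_l}{bt}\Bigr)^2\right\}.
\]
Then
\[
\sum_{k=1}^\nu\sum_{t\in\mathcal T}\min\{1,Q_k(t)\}\le 3nL2^{-q}+\frac{32q\nu}{b}.
\]
\end{lemma}

\begin{proof}
Let $w_k(t)\in[1,t]$ be the number of points $\tau_l$ in $[\tau_k,\tau_k+t)$. Say that $(k,t)$ has class $h\in\N$ if $2^{-h-1}t<w_k(t)\le2^{-h}t$.

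Fix $t$ and cover $[0,2n]$ by at most $3n/t$ half-open intervals of length $t$. Each contains at most $2^{-q}t$ points $\tau_k$ with $w_k(t)\le2^{-q}t$, as one sees by considering the first such point. Hence the classes $h\ge q$ contribute at most $3nL2^{-q}$.

Fix now $h<q$, and let $U$ be the union of the intervals $[\tau_k,\tau_k+2t)$ over the pairs of class $h$. The length of each interval is at most $2^{h+2}$ times the number of points $\tau_l$ in it. A minimal subcover covers no point more than twice, so $|U|\le2^{h+3}\nu$. Put $E_l=|[\tau_l,\tau_{l+1})\cap U|$. If $(k,t)$ has class $h$ and $l$ occurs in $Q_k(t)$, then $E_l\ge\min\{D_l,t\}$. For fixed $l$ and $t$ there are at most $2^{-h}t$ such indices $k$, since $0\le l-k<w_k(t)$. Using $b\le1$ and $\sum_{t\in\mathcal T}t\min\{1,x^2/t^2\}\le4x$ for $x\ge0$, we see that class $h$ contributes at most
\[
\sum_l\sum_{t\in\mathcal T}2^{-h}t\min\left\{1,\Bigl(\frac{E_l}{bt}\Bigr)^2\right\}\le\frac{2^{2-h}|U|}{b}\le\frac{32\nu}{b}.\qedhere
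\]
\end{proof}

The next result says that a decreasing chain which visits many of its states cannot forget the elapsed time quickly from all of them. From now on, $c_0=10^{-7}$.

\begin{proposition}\label{prop-chain}
Let $\pi$ be a Mann array, and let $1\le m<n$ be integers with $\ln(en/m)\le c_0\ln n$. Assume that the chain started at $n$ visits, in expectation, at least $m$ states of $I=\{m+1,\dots,n\}$. Then, for some $i\in I$,
\[
\sum_{j<i}V_{ij}\ge c_0\frac{\ln^2n}{\ln(en/m)}.
\]
\end{proposition}

\begin{proof}
Put
\[
L=\lfloor\log_2n\rfloor+1,\qquad q=\lceil\log_2(600n^2/m^2)\rceil,\qquad b=6400q/L.
\]
Then $L\ge\ln n$, $q\le11\ln(en/m)$ and $b\le1/24$.

Run two independent copies $Z,Z'$ of the chain from a state of $I$. Let $j_1>\dots>j_\nu$ be the states of $I$ visited by both, and let $\sigma_l,\sigma'_l$ be the times at which $Z,Z'$ visit $j_l$. Put $\tau_l=\sigma_l+\sigma'_l$ and $S_l=\sigma_l-\sigma_l'$, and define $D_l$, $\mathcal T$, $Q_k$ as in Lemma \ref{lem-gaps}. Let $\phi_i(t)$ be the expectation of $\min\{1,Q_1(t)\}$ when both copies start at $i$.

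\emph{Step 1: choice of $i$.} Start both copies at $n$, and let $g_i$ be the probability that $Z$ visits $i$. By the Cauchy--Schwarz inequality, $\E\nu=\sum_{i\in I}g_i^2\ge m^2/n$. The Markov property and Lemma \ref{lem-gaps} give
\[
\sum_{i\in I}g_i^2\sum_{t\in\mathcal T}\phi_i(t)=\E\sum_{k=1}^\nu\sum_{t\in\mathcal T}\min\{1,Q_k(t)\}\le3nL2^{-q}+\frac{32q}b\E\nu\le\frac{L}{100}\E\nu.
\]
Hence there is $i\in I$ such that $\phi_i(t)\le1/50$ for at least $L/2$ values $t\in\mathcal T$. From now on both copies start at $i$, and $t$ is one of these values. Note that $bt\ge1$, since otherwise $Q_1(t)\ge1$. In particular, $t/8$ is an integer.

\emph{Step 2: the copies stay synchronized.} Exchanging the pieces of the two paths between $j_l$ and $j_{l+1}$ preserves the probability of the pair and all the $j_k,\tau_k$, and changes the sign of $S_{l+1}-S_l$. Condition on the pair of paths up to such exchanges. The increments $S_{l+1}-S_l$ are then independent, symmetric and bounded in absolute value by $D_l$.

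If $Q_1(t)<1$, then there is a first index $l^*\le\nu$ with $\tau_{l^*}\ge t$, and $\sum_{l<l^*}D_l^2=(bt)^2Q_1(t)$. By Kolmogorov's inequality, the conditional probability that $\max_{l\le l^*}|S_l|\ge bt$ is at most $Q_1(t)$. Therefore the event
\[
\mathcal E=\{Q_1(t)<1\text{ and }|S_l|<bt\text{ for all }l\le l^*\}
\]
has probability at least $1-\phi_i(t)\ge49/50$. On $\mathcal E$ we have $\sigma_{l^*}\ge(t-bt)/2\ge t/4$.

\emph{Step 3: the second copy serves as a clock.} For $s\in\N$, let $l$ be the first index with $\sigma_l\ge s$ and put
\[
\Theta_s=\sigma'_l-(\sigma_l-s)=s-S_l.
\]
If there is no such index, put $\Theta_s=\infty$. The variable $\Theta_s$ is a function of $Z'$ and $(Z_s,Z_{s+1},\dots)$, and this function does not depend on $s$. Since $Z'$ is independent of $Z$, the Markov property yields
\[
|\Prob(\Theta_s\in A)-\Prob(\Theta_{s'}\in A)|\le\norm{P^s_i-P^{s'}_i}_1\qquad(A\subseteq\Z).
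\]
On $\mathcal E$ we have $|\Theta_s-s|<bt$ for all $s\le t/4$. Put $w=\lceil2bt\rceil\le3bt$. Taking $A=\Z\cap(s-bt,s+bt)$, we get $\norm{P^s_i-P_i^{s+w}}_1\ge48/50$ whenever $s+w\le t/4$. The interval $[t/8,t/4]$ contains at least $\lfloor1/(24b)\rfloor\ge1/(48b)$ consecutive intervals of length $w$. Hence
\[
\sum_{t/8\le s<t/4}\norm{P^{s+1}_i-P^s_i}_1\ge\frac1{50b}.
\]
These ranges of $s$ are disjoint for different $t\in\mathcal T$, and $P^s_{ii}=0$ for $s\ge1$. It follows that
\[
\sum_{j<i}V_{ij}\ge\frac{L}{100b}=\frac{L^2}{640000q}\ge c_0\frac{\ln^2n}{\ln(en/m)}.\qedhere
\]
\end{proof}

For real weights we shall use a standard estimate from potential theory. Let $\Omega_\theta=\{\zeta\in\mathbb C:|\zeta|<\theta,\ \re\zeta>0\}$.

\begin{lemma}\label{lem-harm}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $a\in(0,1]$ and $\theta>0$. If $h\ge0$ is superharmonic on $\Omega_{8\theta}$ and $h\ge1$ on the segment $\{\re\zeta=a\theta,\ \theta\le\im\zeta\le2\theta\}$, then $h(\zeta)\ge c_1\re\zeta/\theta$ on $\Omega_\theta$.
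\end{lemma}

\begin{proof}
We may take $\theta=1$. On the square $(a,a+1)\times(1,2)$, $h$ dominates the harmonic measure of the left side. So $h$ exceeds an absolute positive constant on the closed disc of radius $1/4$ about the centre of the square. Outside this disc, $h$ therefore dominates a fixed multiple of the Green function of $\Omega_8$ with pole at that centre. By Hopf's lemma and compactness of the set of possible poles, this Green function is at least a fixed multiple of $\re\zeta$ on $\Omega_1$.
\end{proof}

\section{A multiscale Halpern iteration}

In this section, $T:X\to X$ is nonexpansive, $Tp=p$ and $\norm{u-p}\le K$. Given integers $1\le\gamma<H\le2\gamma$, put
\[
\delta=2^{-\gamma},\qquad a=1-\frac\gamma H,\qquad q_j=\frac a2\,2^{-j(1-a)}\quad(1\le j\le H),\qquad q_0=1-\sum_{j=1}^Hq_j.
\]
Then $1/H\le a\le1/2$ and $q_0>0$. The \emph{block} with parameters $(\gamma,H)$ and starting point $v$ is defined by $v^0_1=\dots=v^H_1=v$ and, for $k\ge1$,
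\begin{equation}\label{block}
\begin{aligned}
z_k&=\sum_{j=0}^Hq_jv^j_k,& x_k&=\delta u+(1-\delta)z_k,\\
y_k&=Tx_k+r_k,& v^j_{k+1}&=(1-2^{-j})v^j_k+2^{-j}y_k.
\end{aligned}
\end{equation}
Each step uses one evaluation of $T$, which is shared by $H+1$ Krasnoselskii--Mann averages.

\subsection{Main technical lemma}

\begin{lemma}\label{lem-block}
Assume that $\norm{r_k}\le\eta$ for all $k$, and let $R\ge\max\{\norm{v-p},K+\eta/\delta\}$. Put $E=4\delta R+49H\eta/a$. Then, for all $k\ge1$, we have $\norm{x_k-p}\le R$ and
\[
\norm{x_k-Tx_k}\le\min\left\{1,\frac{2^{H+1}}k\right\}\norm{v-Tv}+E,\qquad \norm{x_{k+1}-x_k}\le\norm{v-Tv}+E.
\]
\end{lemma}

\begin{proof}
As $\delta K+(1-\delta)R+\eta\le R$, induction shows that all points in \eqref{block} are within distance $R$ of $p$. In particular,
\begin{equation}\label{eps}
\norm{x_k-z_k}\le2\delta R,\qquad\varepsilon:=\norm{v-Tx_1}\le\norm{v-Tv}+2\delta R.
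\end{equation}
Put $y_k=z_k=v^j_k=v$ for $k\le0$. The numbers $w^j_i=2^{-j}(1-2^{-j})^{i-1}$, $i\ge1$, form a probability distribution with mean $2^j$ (here $0^0=1$). With $w_i=\sum_jq_jw^j_i$, we have
\[
v_k^j=\sum_{i\ge1}w^j_iy_{k-i},\qquad z_k=\sum_{i\ge1}w_iy_{k-i}\qquad(k\in\Z).
\]
Define real numbers $U_k$ by
\[
U_k=0\quad(k\le0),\qquad U_k=1+(1-\delta)\bar U_k\quad(k\ge1),\qquad\text{where }\bar U_k=\sum_iw_iU_{k-i}.
\]
By induction, $0\le U_{k+1}-U_k\le1$ and $U_k\le1/\delta$. Let $\omega(s)=32\eta a^{-2}s^{1-a}$. We claim that
\begin{equation}\label{modulus}
\norm{y_k-y_l}\le\varepsilon(U_k-U_l)+\omega(k-l)\qquad\text{for all integers }l<k.
\end{equation}

We use induction on $k$, the case $k\le0$ being trivial. Let $k\ge1$ and $s=k-l$. Then
\[
v^j_k-v^j_l=\sum_{i=1}^s\sum_{i'\ge1}w^j_iw^j_{i'}(y_{k-i}-y_{l-i'}).
\]
The same identity holds for the averages of the sequence $(U_k)$ and of the sequence $(k)$. The latter shows that $\sum w^j_iw^j_{i'}(s-i+i')=s$. The coefficients have total mass $\kappa=1-(1-2^{-j})^s\le\min\{1,s2^{-j}\}$. By concavity,
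\[
\sum_{i=1}^s\sum_{i'\ge1}w^j_iw^j_{i'}\,\omega(s-i+i')\le\kappa\,\omega(s/\kappa)=\kappa^a\omega(s).
\]
The induction hypothesis therefore gives
\[
\norm{z_k-z_l}\le\varepsilon(\bar U_k-\bar U_l)+\omega(s)\Sigma,\qquad\text{where }\Sigma=\sum_{j=0}^Hq_j\min\{1,s2^{-j}\}^a\le1.
\]
If $l\ge1$, then $\norm{y_k-y_l}\le(1-\delta)\norm{z_k-z_l}+2\eta$. If $l\le0$, then $y_l=z_l=z_1=v$, so $\norm{y_k-y_l}\le(1-\delta)\norm{z_k-z_l}+\varepsilon+\eta$. In both cases \eqref{modulus} follows once we show that
\begin{equation}\label{gain}
\omega(s)\bigl(1-(1-\delta)\Sigma\bigr)\ge2\eta.
\end{equation}
If $2s>2^H$, then $\delta\omega(s)\ge16\eta/a^2$, because $H(1-a)=\gamma$. Otherwise, there is $j\in\{1,\dots,H\}$ with $2s\le2^j<4s$. Since $1-2^{-a}\ge a/2$, we then have
\[
\omega(s)(1-\Sigma)\ge\omega(s)q_j(1-2^{-a})\ge\frac{32\eta}{a^2}s^{1-a}\cdot\frac a2(4s)^{a-1}\cdot\frac a2\ge2\eta.
\]
This proves \eqref{gain} and hence \eqref{modulus}.

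For $k\ge1$, put $b_k=U_k-\bar U_k=1-\delta\bar U_k$. This is a nonincreasing sequence in $[0,1]$. As $1-\delta U_k=(1-\delta)b_k$, it satisfies
\[
b_k=\sum_{i\ge k}w_i+(1-\delta)\sum_{i<k}w_ib_{k-i}.
\]
Summing over $k\le n$, we obtain
\[
\delta\sum_{k=1}^nb_k\le\sum_iiw_i=\sum_{j=0}^Hq_j2^j\le1+\frac a2\cdot\frac{2^{Ha}}{1-2^{-a}}\le2^{Ha+1}=\delta2^{H+1}.
\]
Thus $b_k\le\min\{1,2^{H+1}/k\}$. By \eqref{modulus}, concavity and $1/a\le H$,
\[
\norm{z_k-y_k}\le\varepsilon b_k+\sum_{j=0}^Hq_j\omega(2^j)\le\varepsilon b_k+\frac{32\eta}{a^2}+\frac{16H\eta}a\le\varepsilon b_k+\frac{48H\eta}a.
\]
Together with \eqref{eps} and $\norm{y_k-Tx_k}\le\eta$, this bounds the residual. Finally, \eqref{modulus} gives $\norm{x_{k+1}-x_k}\le\norm{z_{k+1}-z_k}\le\varepsilon+\omega(1)$.
\end{proof}

\subsection{Choice of the parameters}

Let $(G_n)$ be admissible. For $J\ge2$, put
\[
\gamma_J=\lceil\log_2G_{2^{J-2}}\rceil+1,\qquad H_J=\min\{J,2\gamma_J\}.
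\]
Then $1\le\gamma_J<H_J\le2\gamma_J$ and $\gamma_J\le\gamma_{J+1}\le\gamma_J+1$.

The \emph{multiscale Halpern iteration} for $(G_n)$ runs, for $J=2,3,\dots$, the block with parameters $(\gamma_J,H_J)$ for $2^{J+3}$ steps. The first block starts at $u$, and each later block starts at the last point $x_k$ of the preceding one. We number the iterates consecutively, so that block $J$ consists of the $x_n$ with $2^{J+3}-32<n\le2^{J+4}-32$.

This is an iteration \eqref{iter} with a Mann array depending only on $(G_n)$. At step $n$ it stores $O(\ln n)$ vectors. For $G_n=n$, the parameters of block $J$ are simply $H=J$, $a=1/J$ and $\delta=2^{1-J}$.

\section{Lower bounds}

\subsection{A shift on $\ell^1$}

Let $(e_{j,s})$ be the unit vectors of $X=\ell^1(\N\times\N)$, and let $T$ be the linear isometry with $Te_{j,s}=e_{j,s+1}$. Take $u=e_{0,0}$ and $r_n=\eta_ne_{n,0}$, and put $\eta_0=1$. We call this the \emph{shift instance}. It does not depend on the array, and $u$ is at distance $1$ from the fixed point $0$.

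For any array, induction gives $y_i=\sum_{j,s}\eta_jP^s_{ij}e_{j,s}$ and $x_i=\sum_{j,s}\eta_jP^{s+1}_{ij}e_{j,s}$. Consequently,
\begin{equation}\label{shift}
\norm{x_i-Tx_i}=\sum_{j<i}\eta_jV_{ij}\ge\eta_i\sum_{j<i}V_{ij}.
\end{equation}
For $n\ge1$ the sequence $(P^s_{n0})_s$ begins and ends with $0$, so
\begin{equation}\label{flat}
\norm{x_n-Tx_n}\ge V_{n0}\ge2\max_s|P^s_{n0}|.
\end{equation}
Note that $r_j$ contributes to $x_i$ a vector of norm $\norm{r_j}\sum_s|P^s_{ij}|$, and similarly for $u$. Thus an array is stable whenever changing $u$ or a single error moves all later iterates by at most a fixed multiple of that change, for every nonexpansive $T$.

\begin{proposition}\label{prop-shift}
For a Mann array and the shift instance, $\norm{x_n-Tx_n}\ge1/n$ for all $n\ge 1$. If $m\ge1$ is an integer with $\norm{x_n-Tx_n}\le1/(2m)$ and $\ln(en/m)\le c_0\ln n$, then there is $i\in\{m+1,\dots,n\}$ with
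\[
\norm{x_i-Tx_i}\ge c_0\eta_i\frac{\ln^2n}{\ln(en/m)}.
\]
\end{proposition}

\begin{proof}
Let $\varepsilon=\norm{x_n-Tx_n}$, and let $\sigma\le n$ be the time at which the chain started at $n$ reaches $0$. By \eqref{flat}, $\Prob(\sigma\le t)\le\varepsilon t/2$ for all $t\ge0$. Hence
\[
n\ge\E\sigma\ge\int_0^{2/\varepsilon}\Bigl(1-\frac{\varepsilon t}2\Bigr)dt=\frac1\varepsilon.
\]
Now $\sigma$ is the number of visited states in $\{1,\dots,n\}$. If $\varepsilon\le1/(2m)$, the expected number of visited states above $m$ is therefore at least $m$. Apply Proposition \ref{prop-chain} and \eqref{shift}.
\end{proof}

\subsection{Real weights}

\begin{proposition}\label{prop-real}
Let $\pi$ be a stable array. If $\norm{x_n-Tx_n}=O(1/n)$ for the shift instance, then $\eta_n=O(1/(n\ln^2n))$.
\end{proposition}

\begin{proof}
Let $C\ge1$ satisfy $\norm{x_n-Tx_n}\le C/n$ for all $n$. Put $\beta=1/(4C)$, and choose $A>0$ with $e^{-c_1A/40}\le4\beta$. Let $\kappa>0$ be small, depending only on $C$, $A$ and $\Gamma$. If the conclusion fails, then by \eqref{shift} there are arbitrarily large $n$ such that
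\[
\sum_{j<i}V_{ij}\le\kappa\ln^2n\qquad\text{for all }i\in I:=\N\cap(\beta n,n].
\]
Fix a large such $n$. Put $a=A/\ln n$ and $V_i(t)=\sum_{t<s<3t}\norm{P^{s+1}_i-P^s_i}_1$. The interval $[n^{1/4},n^{1/2}]$ contains at least $(\ln n)/10$ powers of $8$. Hence at least $(\ln n)/20$ of these powers $t$ satisfy
\begin{equation}\label{good}
\sum_{i\in I}V_i(t)\le20\kappa n\ln n.
\end{equation}
Consider the entire functions $F_i(\zeta)=\sum_sP^s_{i0}e^{\zeta s}$. They satisfy $F_i(0)=1$, and $|F_i(\zeta)|\le\Gamma\exp(i\cdot\re\zeta)$ for $\re\zeta\ge0$, where $i$ is the index.

\emph{Step 1: slow growth on many segments.} Let $t$ be one of the powers satisfying \eqref{good}, and put $\theta=1/(at)$. We claim that
\begin{equation}\label{segment}
|F_n(\zeta)|\le\Gamma e^{2\beta n\re\zeta}\qquad\text{if }\re\zeta=1/t=a\theta\text{ and }\theta\le\im\zeta\le2\theta.
\end{equation}
For such $\zeta$ we have $|\zeta|\le1$, so $|1-e^{-\zeta}|\ge|\zeta|/4\ge1/(4at)$. Let $F$ be the column vector $(F_i(\zeta))_i$, and let $R_s$ be the vector with entries $\sum_{s'<s}P^{s'}_{i0}e^{\zeta s'}$. These entries have modulus at most $e^3\Gamma$ for $s\le3t$. Since $e^{\zeta s}P^sF=F-R_s$, we have
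\[
(1-e^{-\zeta})F=e^{\zeta s}(P^s-P^{s+1})F+R_s-e^{-\zeta}R_{s+1}.
\]
Average this identity with the weights $\psi_s=t^{-2}\max\{0,t-|s-2t|\}$, whose sum is $1$. For large $n$ we obtain
\[
|F_i|\le n+\sum_{j<i}|B_{ij}||F_j|,\qquad\text{where }B=\frac1{1-e^{-\zeta}}\sum_s\psi_se^{\zeta s}(P^s-P^{s+1}).
\]
As $\psi_s\le1/t$, we have $\sum_j|B_{ij}|\le4e^3aV_i(t)$. The coefficient of $P^s$ in $B$ is
\[
e^{\zeta s}\left(\psi_s+\frac{e^{-\zeta}(\psi_s-\psi_{s-1})}{1-e^{-\zeta}}\right),
\]
and its modulus is at most $5e^3/t$. Thus $|B_{ij}|\le5e^3\Gamma/t$. By the Cauchy--Schwarz inequality,
\[
|F_i|^2\le2n^2+\frac{40e^6\Gamma aV_i(t)}t\sum_{j<i}|F_j|^2.
\]
Use this for $i\in I$, and use $|F_j|\le\Gamma e^{\beta n/t}$ for $j\le\beta n$. The discrete Gronwall inequality and \eqref{good} give
\[
|F_n|^2\le\bigl(2n^3+2n\Gamma^2e^{2\beta n/t}\bigr)\exp\bigl(800e^6\Gamma A\kappa\,n/t\bigr).
\]
Choose $\kappa$ so that $800e^6\Gamma A\kappa\le\beta$. Since $n/t\ge\sqrt n$, \eqref{segment} follows for large $n$.

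\emph{Step 2: slow growth near the origin.} The function $f=\ln|F_n/\Gamma|$ is subharmonic, and $f\le n\re\zeta$ on the right half-plane. Let $\theta$ be as in Step 1, and suppose that $f\le\rho n\re\zeta$ on $\Omega_{8\theta}$ for some $\rho\ge4\beta$. By \eqref{segment}, the nonnegative superharmonic function $\rho n\re\zeta-f$ is at least $\rho na\theta/2$ on the segment. Lemma \ref{lem-harm} shows that
\[
f\le(1-c_1a/2)\,\rho n\re\zeta\qquad\text{on }\Omega_\theta.
\]
Apply this successively to the values of $\theta$, in decreasing order, for as long as $\rho\ge4\beta$. They are at least $n^{-1/2}$, and consecutive ones differ by a factor of at least $8$. Since $(1-c_1a/2)^{(\ln n)/20}\le4\beta$, we arrive at
\begin{equation}\label{type}
|F_n(\zeta)|\le\Gamma e^{4\beta n\re\zeta}\qquad\text{on }\Omega_{1/\sqrt n}.
\end{equation}

\emph{Step 3: passage to the limit.} Let $\mu_n$ be the signed measure on $[0,1]$ with mass $P^s_{n0}$ at $s/n$. Its total mass is $1$, and by \eqref{flat} each atom has absolute value at most $C/(2n)$. Along a subsequence of the chosen $n$, the $\mu_n$ converge weakly to a measure $\mu$ of mass $1$ with a density bounded in absolute value by $C/2$. By \eqref{type}, $|\int e^{\zeta s}d\mu(s)|\le\Gamma e^{4\beta\re\zeta}$ on the whole right half-plane. By the Paley--Wiener theorem, $\mu$ is supported in $[0,4\beta]$. Thus $1\le2\beta C=1/2$, a contradiction.
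\end{proof}

\subsection{A transport metric}\label{sec-transport}

For rates much slower than the linear one, we also need a nonlinear example.

\begin{proposition}\label{prop-floor}
For every Mann array $\pi$ and every $n\ge1$, $W_n(\pi)\ge2\eta_n\ln(e/\eta_n)$.
\end{proposition}

\begin{proof}
Put $\eta=\eta_n$, and let $\chi_{-1}=0$, $\chi_0=1$ and $\chi_i=\eta$ for $1\le i\le n$. Regard $\pi_i=(\pi_{ij})_j$ as a probability on $\{-1,\dots,n\}$, and let $\pi_0=\pi_{-1}$ be the point mass at $-1$. Define $d(i,i)=0$, $d(0,-1)=d(-1,0)=1$ and, by recursion on $\max\{i,j\}$,
\begin{equation}\label{metric}
d(i,j)=\chi_i+\chi_j+\mathcal W(\pi_i,\pi_j)\qquad(i\ne j),
\end{equation}
where $\mathcal W$ is the optimal transport cost for $d$. At each stage $d$ is the sum of a metric and a pseudometric, so it is a metric.

Let $\mathcal F$ be the set of $1$-Lipschitz real functions on $\{-1,\dots,n\}$ vanishing at $-1$. In $X=\ell^\infty(\mathcal F)$, put $y_i=(f(i))_{f\in\mathcal F}$ and $x_i=\sum_j\pi_{ij}y_j$. By Kantorovich duality, $\norm{x_i-x_j}=\mathcal W(\pi_i,\pi_j)$. The mapping
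\[
(Tx)(f)=\min_{i\in\{-1,1,\dots,n\}}\bigl(f(i)+\chi_i+\norm{x-x_i}\bigr)
\]
is nonexpansive on $X$, and \eqref{metric} gives $\norm{Tx_j-y_j}\le\chi_j$ for $j\ne0$. In particular, $T0=0$. As $\norm{y_0}=1$ and $\eta\le\eta_j$ for $j\le n$, we get
\begin{equation}\label{Wn}
W_n(\pi)\ge\norm{x_n-y_n}-\eta.
\end{equation}

For a nonempty word $w$ with letters in $[0,1)$, let $w'$ be $w$ without its first letter. Below, $\xi$ is a uniformly distributed letter. By induction on the length, we assign a state $Z(w)$ to every word so that:
\begin{enumerate}
\item $Z(\emptyset)=n$, and $Z(w\xi)$ has law $\pi_{Z(w)}$;
\item for $w\ne\emptyset$, the pair $(Z(w\xi),Z(w'\xi))$ is an optimal coupling of $\pi_{Z(w)}$ and $\pi_{Z(w')}$.
\end{enumerate}
To do this, split the level sets of the already defined function $\xi\mapsto Z(w'\xi)$ according to an optimal coupling. Making the same choice for the same data, we obtain step functions.

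Let $\xi_1,\xi_2,\dots$ be independent and uniform. Put $Z_t=Z(\xi_1\dots\xi_t)$ and, for $t\ge1$, $Z'_t=Z(\xi_2\dots\xi_t)$. The chain $(Z_t)$ decreases strictly from $n$ to $0$ and then stays at $-1$. Moreover, $Z'_t$ has the law of $Z_{t-1}$. For $0\le j<n$ we therefore have $\sum_{t\ge1}\Prob(Z_t=j)=\sum_{t\ge1}\Prob(Z'_t=j)$, and so
\[
\lambda_j:=\sum_{t\ge1}\Prob(Z_t=j\ne Z'_t)=\sum_{t\ge1}\Prob(Z'_t=j\ne Z_t).
\]
By \eqref{metric} and optimality of the couplings,
\[
\E\, d(Z_t,Z'_t)=\E\bigl[(\chi_{Z_t}+\chi_{Z'_t})\mathbf 1_{Z_t\ne Z'_t}\bigr]+\E\, d(Z_{t+1},Z'_{t+1}).
\]
Since $Z'_1=n$ and $\E\, d(Z_1,n)=\norm{x_n-y_n}$, summation gives
\begin{equation}\label{cost}
\norm{x_n-y_n}=\eta+2\lambda_0+2\eta\sum_{j=1}^{n-1}\lambda_j.
\end{equation}

Let $g_j=\sum_{t\ge0}\Prob(Z_t=j)$ and $h_j=\sum_{i>j}g_i$. Suppose that $Z_t=j$, where $0\le j<n$, and take the largest $s<t$ with $Z(\xi_{s+1}\dots\xi_t)=j$. Then
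\[
Z_s>j\qquad\text{and}\qquad Z(\xi_{s+1}\dots\xi_t)=j\ne Z(\xi_{s+2}\dots\xi_t).
\]
For fixed $s$ and $t$, these two events are independent. Summing over $s$ and $t$, we get $g_j\le h_j\lambda_j$. Hence $h_{j-1}\le(1+\lambda_j)h_j$ for $1\le j<n$. As $h_{n-1}=g_0=1$, it follows that
\[
1\le\lambda_0h_0\le\lambda_0\exp\Bigl(\sum_{j=1}^{n-1}\lambda_j\Bigr).
\]
By \eqref{Wn} and \eqref{cost}, $W_n(\pi)\ge2\lambda_0+2\eta\ln(1/\lambda_0)\ge2\eta\ln(e/\eta)$.
\end{proof}

\section{Main theorems}

We first state the upper and lower estimates, and then deduce the necessary and sufficient conditions.

\begin{theorem}\label{thm-upper}
Let $X$ be a normed space, $T:X\to X$ nonexpansive, $Tp=p$ and $\norm{u-p}\le K$. Let $(x_n)$ be the multiscale Halpern iteration for an admissible sequence $(G_n)$. Assume that, for some $M\ge0$,
\[
\norm{r_n}\le\frac{M}{G_nN(G_n,n)}\qquad\text{for all }n\ge1.
\]
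Then, with $C=32000(K+96M)$,
\[
\norm{x_n-Tx_n}\le\frac C{G_n},\qquad\norm{x_{n+1}-x_n}\le\frac C{G_n}\qquad\text{for all }n\ge1.
\]
Thus both quantities are at most $1/(k+1)$ for all $n\ge\Phi(k):=\min\{l: G_l\ge C(k+1)\}$.
\end{theorem}

\begin{proof}
Let $n$ belong to block $J$, and write $\gamma=\gamma_J$, $H=H_J$ and $\delta_J=2^{-\gamma}$. Then $2^{J-2}\le n\le2^{J+4}$, so admissibility gives $2^{\gamma-2}<G_n\le2^{\gamma+5}$. Since $G_n\ge1$ and $J-\gamma\ge1$, we obtain
\[
\ln(eG_n)\ge\frac\gamma2,\qquad\ln(en)\ge\frac J2,\qquad\ln(en/G_n)\le6(J-\gamma).
\]
Hence the errors in block $J$ are bounded by
\[
\eta:=96M\delta_J\frac{J-\gamma}{\gamma J}\le96M\delta_J.
\]
By induction on $J$, Lemma \ref{lem-block} applies to every block with $R=K+96M$. Whether $H=J$ or $H=2\gamma$, we have
\[
\frac Ha=\frac{H^2}{H-\gamma}\le\frac{4\gamma J}{J-\gamma},
\]
so the constant $E$ of the lemma is at most $200R\delta_J$.

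Let $\varepsilon_J$ be the residual at the starting point of block $J$. The block has $2^{J+3}\ge2^{H+3}$ steps, so $\varepsilon_{J+1}\le\varepsilon_J/4+200R\delta_J$. We have $\varepsilon_2\le2K$, $\delta_2=1/2$ and $\delta_J\le2\delta_{J+1}$. By induction, $\varepsilon_J\le800R\delta_J$.

Therefore all residuals and increments within block $J$ are at most $1000R\delta_J\le32000R/G_n$. The increment from block $J$ to block $J+1$ is at most $2R\delta_{J+1}\le2R\delta_J$.
\end{proof}

\begin{theorem}\label{thm-lower}
Let $(\eta_n)\subseteq(0,1]$ be nonincreasing and let $\pi$ be a Mann array. If $m,n\ge1$ are integers with $W_n(\pi)\le1/(2m)$, then $n\ge2m$ and
\[
\max_{m<i\le n}\frac{W_i(\pi)}{\eta_i}\ge\frac{c_0}2N(m,n).
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop-shift} gives $n\ge2m$. If $\ln(en/m)\le c_0\ln n$, it also gives the inequality, because then $\ln^2(en)\le2\ln^2n$. Otherwise, $N(m,n)\le(2/c_0)\ln(em)$. In this case Proposition \ref{prop-floor} first gives $\eta_n\le1/(4m)$, and then $W_n(\pi)/\eta_n\ge2\ln(em)$.
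\end{proof}

\begin{theorem}\label{thm-linear}
Let $(\eta_n)\subseteq(0,1]$ be nonincreasing. The following are equivalent:
\begin{enumerate}
\item[(i)] $W_n(\pi)=O(1/n)$ for some Mann array $\pi$;
\item[(ii)] for some stable array, $\norm{x_n-Tx_n}=O(1/n)$ on the shift instance;
\item[(iii)] $\eta_n=O(1/(n\ln^2n))$.
\end{enumerate}
If they hold, then the multiscale Halpern iteration for $G_n=n$ has linear rates of both asymptotic regularity and $T$-asymptotic regularity.
\end{theorem}

\begin{proof}
Mann arrays are stable, so (i) implies (ii). By Proposition \ref{prop-real}, (ii) implies (iii). Since $N(n,n)=\ln^2(en)$, Theorem \ref{thm-upper} with $G_n=n$ shows that (iii) implies (i) and the last assertion.
\end{proof}

A rule which chooses the weights adaptively produces some array when it is run on the shift instance. By (ii), such a rule cannot avoid condition (iii) if its weights are nonnegative or, more generally, form a stable array.

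\begin{theorem}\label{thm-general}
Let $(G_n)$ be admissible, and let $(\eta_n)\subseteq(0,1]$ be such that $(G_n\eta_n)$ is nonincreasing. There is a Mann array $\pi$ with $W_n(\pi)=O(1/G_n)$ if and only if
\[
\eta_n=O\left(\frac{\ln(en/G_n)}{G_n\ln(eG_n)\ln(en)}\right).
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm-upper}. Conversely, let $W_n(\pi)\le C/G_n$ for all $n$, where $C\ge1$. For large $n$, the integer $m=\lfloor G_n/(2C)\rfloor$ satisfies $m\ge G_n/(4C)$. As $\ln(exy)\le\ln(ex)\ln(ey)$ for $x,y\ge1$, we have $N(m,n)\ge N(G_n,n)/\ln^2(4eC)$. By Theorem \ref{thm-lower},
\[
\frac{C}{G_n\eta_n}\ge\max_{m<i\le n}\frac{W_i(\pi)}{\eta_i}\ge\frac{c_0}{2\ln^2(4eC)}N(G_n,n).\qedhere
\]
\end{proof}

If no particular rate is required, summability of the errors is not needed.

\begin{corollary}
Let $(\eta_n)\subseteq(0,1]$ be nonincreasing with limit $0$. There is a Mann array for which $(x_n)$ is asymptotically regular and $T$-asymptotically regular whenever $T$ is a nonexpansive self-mapping of a normed space, $T$ has a fixed point, and $\norm{r_n}\le\eta_n$ for all $n$.
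\end{corollary}

\begin{proof}
Define $G_1=1$ and $G_{n+1}=\min\{G_n\sqrt{1+1/n},\,\eta_{n+1}^{-1/2}\}$. This sequence is admissible, with $G_n\le\sqrt n$ and $G_n^2\eta_n\le1$. Hence $N(G_n,n)\le2\ln(eG_n)\le2G_n$, and Theorem \ref{thm-upper} applies with $M=2$.
\end{proof}

\section{Examples}

Given nonincreasing error bounds $(\eta_n)$, call $(\varepsilon_n)$ an \emph{optimal order} if some Mann array has $W_n(\pi)=O(\varepsilon_n)$ and no Mann array has $W_n(\pi)=o(\varepsilon_n)$.

\begin{proposition}\label{prop-order}
Let $(G_n)$ be admissible, and let $(N_n)$ be a nondecreasing sequence with $N_n\asymp N(G_n,n)$. If $\eta_n\asymp1/(G_nN_n)$, then $1/G_n$ is an optimal order.
\end{proposition}

\begin{proof}
The order $1/G_n$ is attained, by Theorem \ref{thm-upper}. Suppose that $W_n(\pi)=o(1/G_n)$, and put $m=\lfloor G_n\rfloor$. Then $W_n(\pi)\le1/(2m)$ for large $n$. Since $m\to\infty$, we also have $\max_{m<i\le n}W_i(\pi)/\eta_i=o(N_n)$. This contradicts Theorem \ref{thm-lower}.
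\end{proof}

In the examples, an admissible sequence of the stated order $g(n)$ is obtained by taking $G_n=g(n+n_0)/g(1+n_0)$ with $n_0$ large.

\subsection{Example 1}

Let $\eta_n=n^{-\lambda}$. If $\lambda>1$, then $1/n$ is an optimal order, by Theorem \ref{thm-linear} and Proposition \ref{prop-shift}. If $0<\lambda<1$, take $G_n\asymp n^\lambda/\ln n$, so that $N(G_n,n)\asymp\ln n$. By Proposition \ref{prop-order}, $n^{-\lambda}\ln n$ is an optimal order. For comparison, \cite{BraComPav19} gives the bound $O(n^{1/2-\lambda})$ for the Krasnoselskii--Mann iteration when $1/2\le\lambda<1$ and $(Tx_n)$ is bounded.

\subsection{Example 2}

Let $\eta_n\asymp1/(n\ln^bn)$, where $b$ is real. If $b\ge2$, then $1/n$ is an optimal order. If $b<2$, take $G_n\asymp n\ln\ln n/\ln^{2-b}n$, so that $N(G_n,n)\asymp\ln^2n/\ln\ln n$. We obtain the optimal order
\[
\frac{\ln^{2-b}n}{n\ln\ln n}.
\]
For $1<b<2$ the errors are summable, and yet no Mann array has a linear rate of $T$-asymptotic regularity in all normed spaces.

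\subsection{Example 3}

Let $\eta_n\asymp1/\ln n$. With $G_n\asymp\ln n/\ln\ln n$ we have $N(G_n,n)\asymp\ln\ln n$. Hence $(\ln\ln n)/\ln n$ is an optimal order.

\end{document}
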